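\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\eq}{\triangleq}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\appendixpart}[2]{%
  \section*{Appendix #1: #2}%
  \setcounter{equation}{0}\setcounter{lem}{0}\setcounter{subsection}{0}%
  \renewcommand{\thesection}{#1}%
  \renewcommand{\theequation}{#1\arabic{equation}}%
  \renewcommand{\thelem}{#1\arabic{lem}}}

\begin{document}

\title{\textbf{A Short Proof of the Asymptotic Efficiency of Kernel Likelihood Estimators for Finite Impulse Response Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite impulse response system with an unknown noise law can be identified by maximizing a likelihood in which a kernel estimate stands in for the noise density. The main theorems of Liu and Mu (2026) state that two such estimators, the estimated maximum likelihood estimator (eMLE) and its profiled counterpart (epMLE), attain the Cram\'er--Rao lower bound. We give one short proof for both estimators and for their one-step versions. The two criteria are restrictions of a single function of two parameters. Conditionally on the noise, its gradient at the true value is linear in the input, so one variance identity replaces the expansion of the score into remainder terms. The uniform estimates all follow from the classical bound for empirical measures of half-spaces. Higher-order kernels and identifiability assumptions are not needed. We also point out that no continuous density has the positive lower bound on its support that the original theorems assume. Our argument does not exploit this. We prove efficiency without the lower bound, for a logarithm that is floored at a vanishing level, and recover the original theorems by showing that the lower bound makes the floor inactive.
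\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}}System identification; Adaptive estimation; Asymptotic efficiency; Kernel density estimation.\par}

\section{Introduction}

Identifying a finite impulse response (FIR) system is a linear regression problem whose regressors are overlapping windows of the input. If the noise density is known and regular, the maximum likelihood estimator (MLE) attains the Cram\'er--Rao lower bound (CRLB). The theory of adaptive estimation \cite{stein1956,stone1975,bickel1982} shows that, for regression slopes, the same accuracy is possible when the density is unknown. Its usual construction corrects a preliminary estimator by one step based on a truncated estimate of the score.

A more direct method inserts a kernel density estimator (KDE) of the residuals into the likelihood and maximizes the result. For independent regressors, Yao and Zhao \cite{yao2013} studied the version in which the KDE is frozen at an initial estimate. The version in which it moves with the parameter was studied by Yuan and De Gooijer \cite{yuan2007} and, as entropy minimization, by Wolsztynski, Thierry and Pronzato \cite{wolsztynski2005}. Liu and Mu \cite{liu2026} call these versions the estimated MLE (eMLE) and the estimated profiled MLE (epMLE). Their Theorems 1 and 2 state that both are asymptotically efficient for FIR systems, and their Theorems 3 and 4 extend this to one Newton--Raphson step.

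The proof in \cite{liu2026}, the only one we know of, treats the two estimators separately. It expands the estimated scores into twelve remainder terms, several of which are bounded by counting index coincidences in sums over up to six indices. For the epMLE it requires a higher-order kernel and takes the limit of the Hessian from \cite{yuan2007}. It also relies on sharp uniform rates for the KDE, a uniform law of large numbers, and an entropy-integral inequality.

The contributions of this paper are as follows:
\begin{enumerate}[(i)]
\item We derive all four theorems of \cite{liu2026} from the gradient and Hessian of one function $L(s,t)$, in which $s$ moves the evaluation points and $t$ moves the KDE.
\item We do not expand the score. Given the noise, $\nabla L(0,0)$ is a linear form in uncorrelated inputs, so its coefficients only have to converge in mean square, at any rate.
\item Because crude rates suffice, one inequality for half-spaces supplies every uniform estimate, over all of $\R^p$.
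\item We dispense with the identifiability, log-moment and higher-order kernel conditions (Assumptions 3, 6 and 7 of \cite{liu2026}). The lower bound on the density, which cannot hold for a continuous density (Remark \ref{rmk:lb}), is confined to a last step of a few lines. The argument before that step covers Gaussian, Gaussian mixture and Student noise.
\end{enumerate}

The individual devices are classical. Conditioning as a substitute for sample splitting appears in \cite{hajek1962,vaart1988,forrester2003}. The block-diagonal limit of our Hessian is Stein's orthogonality condition \cite{stein1956}. Bounding a KDE and its derivatives by integration by parts is due to Nadaraya \cite{nadaraya1965} and Schuster \cite{schuster1969}, and the half-space bound is due to Vapnik and Chervonenkis \cite{vc1971}. Trimming of kernel likelihoods is used in \cite{linton2007,yao2013}. Our identifiability argument is a quantitative form of Gibbs' inequality and of the increase of entropy under convolution, the principle behind \cite{wolsztynski2005}. Liu and Mu also use the orthogonality of the inputs and Vapnik--Chervonenkis theory, applied to individual remainder terms.

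Section \ref{sec:2} fixes the model. Section \ref{sec:3} defines the estimators and states the main theorems, Section \ref{sec:4} treats the one-step versions, and Section \ref{sec:5} concludes. The proofs are in the Appendix.

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the Lebesgue norms on $\R$, and $v_+=\max(v,0)$. The constant $C$ does not depend on $n$ and may change from line to line. The phrase ``with high probability'' means with probability tending to one. A random sequence is \emph{negligible} if it is $O_p(n^{-c})$ for some $c>0$. We write $U_n\approx V_n$ if the supremum of $\|U_n-V_n\|$ over all arguments is negligible. A negligible sequence remains so after multiplication by a power of $\log n$.

\section{Preliminaries}\label{sec:2}

\subsection{Finite impulse response systems}
The data $(x_k,y_k)$ come from an FIR system of known order $p$,
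\[
y_k=x_k^T\beta_0+\varepsilon_k,\qquad x_k=[u_{k-1},\ldots,u_{k-p}]^T,\qquad k=1,\ldots,n.
\]
We let $(\varepsilon,x)$ denote a generic copy of $(\varepsilon_k,x_k)$, with law $P$.

\begin{assum}\label{asp1}
The inputs $u_k$ are independent and identically distributed (i.i.d.), with $\E u_k=0$, $\E u_k^2=\sigma_u^2>0$ and $\E u_k^4<\infty$.
\end{assum}

\begin{assum}\label{asp2}
The noises $\varepsilon_k$ are i.i.d.\ and independent of the input. Their density $f$ has bounded derivatives of orders one to three on $\R$. The score $\psi\eq f'/f$, taken to be zero where $f=0$, satisfies $J\eq\E\psi^2(\varepsilon)<\infty$.
\end{assum}

Being Lipschitz and integrable, $f$ is bounded and vanishes at infinity. Every zero of $f$ is a minimum, so $f'=\psi f$ everywhere. It follows that $\|f'\|_1<\infty$, $\E\psi(\varepsilon)=0$ and $J>0$.

\subsection{The Cram\'er--Rao lower bound}
For known $f$, the Fisher information per observation is $\Sigma\eq J\sigma_u^2I_p$, and the CRLB is $\Sigma^{-1}$. The vectors $\psi(\varepsilon_k)x_k$ are stationary, $(p-1)$-dependent, centered and uncorrelated, with covariance $\Sigma$. The central limit theorem (Lemma \ref{lem:clt}) therefore gives
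\begin{equation}\label{Zn}
Z_n\eq-\frac1{\sqrt n}\sum_{k=1}^n\psi(\varepsilon_k)x_k\xrightarrow{d}\mathcal N(0,\Sigma).
\end{equation}

\subsection{Kernel density estimation}
We index parameters by their offset from $\beta_0$. The residual at $\beta_0+t$ is
\[
\varepsilon_k(t)\eq y_k-x_k^T(\beta_0+t)=\varepsilon_k-x_k^Tt.
\]
With $K_h(v)\eq K(v/h)/h$, its density and the corresponding KDE are
\[
f_t(z)\eq\E f(z+x^Tt),\qquad \widehat f_t(z)\eq\frac1n\sum_{j=1}^nK_h\big(z-\varepsilon_j(t)\big).
\]
In particular $f_0=f$, and $\widehat f_0$ depends on the noise alone.

\begin{assum}\label{asp3}
The kernel $K$ is three times continuously differentiable, the functions $K$, $vK(v)$, $K'$, $K''$, $K'''$ are integrable, and $\int K=1$. The bandwidth $h$ is deterministic and of exact order $n^{-\alpha}$, where $0<\alpha<1/6$.
\end{assum}

It follows that $K$, $K'$ and $K''$ vanish at infinity. The kernel may take negative values.

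\section{Nonparametric maximum likelihood estimators}\label{sec:3}

\subsection{Two estimators from one criterion}
Let $\widehat\beta^{(0)}$ be an initial estimator, and let $\tau\eq\widehat\beta^{(0)}-\beta_0$. With the convention $\log v=-\infty$ for $v\le0$, put
\[
L^{\log}(s,t)\eq\frac1n\sum_{k=1}^n\log\widehat f_t\big(\varepsilon_k(s)\big).
\]
In this notation, the estimators of \cite{liu2026} are
\begin{equation}\label{est}
\widehat\beta^{eM}=\beta_0+\mathop{\arg\max}_{s\in\R^p}L^{\log}(s,\tau),\qquad
\widehat\beta^{epM}=\beta_0+\mathop{\arg\max}_{s\in\R^p}L^{\log}(s,s).
\end{equation}

We study them through a logarithm that is flattened below the level $b\eq1/\log n$, where $n\ge3$. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$, and define
\[
\ell(v)\eq\int_0^v\frac{\chi(r/b)}{r}\dd r,\qquad
L(s,t)\eq\frac1n\sum_{k=1}^n\ell\big(\widehat f_t(\varepsilon_k(s))\big).
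\]
The function $\ell$ vanishes on $(-\infty,b/2]$, obeys $|\ell^{(r)}|\le Cb^{-r}$ for $r=1,2,3$, and satisfies
\begin{equation}\label{major}
\log v\le\ell(v)-\ell(1),\quad\text{with equality for }v\ge b.
\end{equation}
The \emph{floored} eMLE and epMLE are defined by \eqref{est} with $L$ in place of $L^{\log}$.

\subsection{Statistical efficiency}

\begin{assum}\label{asp4}
The initial estimator satisfies $\tau=O_p(n^{-1/2})$.
\end{assum}

In the next two theorems, Assumption \ref{asp4} is needed for the eMLE only.

\begin{thm}\label{thm1}
Let Assumptions \ref{asp1}--\ref{asp4} hold, and let $\widehat\beta$ be the floored eMLE or the floored epMLE. Then $\widehat\beta$ exists and is unique with high probability, and
\begin{equation}\label{main}
\sqrt n(\widehat\beta-\beta_0)=\Sigma^{-1}Z_n+o_p(1)\xrightarrow{d}\mathcal N(0,\Sigma^{-1}).
\end{equation}
In particular, $\widehat\beta$ is consistent and attains the CRLB.
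\end{thm}

\begin{thm}[Theorems 1 and 2 of \cite{liu2026}]\label{thm2}
Let Assumptions \ref{asp1}--\ref{asp4} hold, and suppose, as in \cite{liu2026}, that
\begin{equation}\label{lb}
\inf_{z\in\mathcal T}f(z)>0,\quad\text{where $\mathcal T$ is the support of $f$.}
\end{equation}
Then $\widehat\beta^{eM}$ and $\widehat\beta^{epM}$ coincide with their floored versions with high probability. Hence both are consistent and satisfy \eqref{main}.
\end{thm}

\begin{rmk}
The hypotheses of Theorem \ref{thm2} follow from Assumptions 1, 2, 4 and 5 of \cite{liu2026}. Two of them are not listed there. The finiteness of $J$ follows from \eqref{lb} and the boundedness of $f'$. The integrability of $vK(v)$ follows from $\int|vK(v)|\dd v\le\int v^2|K'(v)|\dd v$. The bandwidth condition in \cite{liu2026} is written as $h=O(n^{-\alpha})$ with $1/8<\alpha<1/6$. We read it as an exact order, which is how it is used there, since the remainder bounds contain negative powers of $h$.
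\end{rmk}

\begin{rmk}\label{rmk:lb}
Condition \eqref{lb} conflicts with the smoothness assumed alongside it in \cite{liu2026}. A continuous density that takes no value in some interval $(0,c)$ would be at least $c$ on all of $\R$, which is impossible. Requiring smoothness only on $\mathcal T$ does not help. The uniform bias bound in Lemma C3 of \cite{liu2026} then fails at the boundary, and $\E\log f(\varepsilon_k(s))=-\infty$ for $s\ne0$, contrary to Assumption 3 there.

Taken literally, then, the original theorems and Theorem \ref{thm2} are vacuous. Liu and Mu describe \eqref{lb} as a convenience that trimming can remove, and Theorem \ref{thm1} proves a statement of that kind. It allows the Gaussian kernel and every noise law in their simulations except the uniform one. We never use the conflict: condition \eqref{lb} enters once, to bound the numbers $f(\varepsilon_k)$ from below. We make no claim about the unfloored estimators in the absence of \eqref{lb}.
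\end{rmk}

\section{Efficient computation}\label{sec:4}
Let $Q(s)$ stand for $L(s,\tau)$ in the case of the eMLE and for $L(s,s)$ in the case of the epMLE. Define $Q^{\log}$ from $L^{\log}$ in the same way. Global maximization can be avoided by taking one Newton--Raphson step,
\begin{equation}\label{onestep}
\widehat\beta_o\eq\widehat\beta^{(0)}-[\nabla^2Q(\tau)]^{-1}\nabla Q(\tau).
\end{equation}

\begin{thm}\label{thm3}
Under Assumptions \ref{asp1}--\ref{asp4}, $\widehat\beta_o$ satisfies \eqref{main} for both choices of $Q$. Under \eqref{lb} in addition, the same is true with $Q^{\log}$ in place of $Q$ in \eqref{onestep}.
\end{thm}

The second assertion contains Theorems 3 and 4 of \cite{liu2026}.

\section{Conclusion}\label{sec:5}
The eMLE and the epMLE are efficient for the same reason. Because the input is centered and independent of the noise, the parameter inside the KDE contributes nothing to the limiting gradient or Hessian, and it does not matter whether that parameter is frozen or optimized. Conditioning on the noise proves this without expanding the score. With a vanishing floor in the logarithm, the noise needs only a smooth density with finite Fisher information.

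\section*{Appendix}
Appendix A deduces the theorems from three lemmas on the maximizer, the Hessian and the gradient, which are proved in Appendix B. Appendix C proves the uniform bounds they use, and Appendix D states the textbook facts that we quote. Assumptions \ref{asp1}--\ref{asp3} are in force throughout, Assumption \ref{asp4} is in force wherever $\tau$ occurs, and $n$ is large.

\appendixpart{A}{Proofs of main results}

\subsection{Proof of Theorem \ref{thm1}}
Take $c\in(0,1/2)$ from Lemma \ref{lem:loc}, and let $\mathbb B\eq\{s:\|s\|\le n^{-c}\}$. This ball contains $\tau$ with high probability. Lemmas \ref{lem:hess} and \ref{lem:score} give
\begin{equation}\label{quad}
\sup_{s\in\mathbb B}\|\nabla^2Q(s)+\Sigma\|=o_p(1),\qquad \sqrt n\,\nabla Q(0)=Z_n+o_p(1).
\end{equation}
For the epMLE, this is the chain rule. For the eMLE, we also use $\nabla_sL(0,\tau)-\nabla_sL(0,0)=o_p(n^{-1/2})$, which holds because the off-diagonal block of $\nabla^2L$ is uniformly $o_p(1)$. Integrating the Hessian along a segment, we obtain, uniformly for $s\in\mathbb B$,
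\begin{equation}\label{lin}
\nabla Q(s)=\nabla Q(0)-(\Sigma+o_p(1))s.
\end{equation}
With high probability, $Q$ is smaller than $Q(0)$ outside $\mathbb B$ by Lemma \ref{lem:loc}, and strictly concave on $\mathbb B$ by \eqref{quad}. It then has a unique global maximizer $\widehat s$, which lies in $\mathbb B$ and satisfies $\nabla Q(\widehat s)=0$. Now \eqref{quad} and \eqref{lin} yield $\sqrt n\,\widehat s=\Sigma^{-1}Z_n+o_p(1)$, and \eqref{Zn} gives the limit law. \qed

\subsection{Proof of Theorem \ref{thm2}}
The fourth moment gives $\max_k\|x_k\|=O_p(n^{1/4})$. By Lemma \ref{lem:kde}, uniformly over $k\le n$ and $\|s\|,\|t\|<n^{-1/3}$,
\[
\big|\widehat f_t(\varepsilon_k(s))-f(\varepsilon_k)\big|\le\delta_n+Cn^{-1/3}\big(1+\max_k\|x_k\|\big)=o_p(1).
\]
By \eqref{lb}, all these values of $\widehat f_t$ exceed $b$ with high probability. So by \eqref{major}, $Q^{\log}\le Q-\ell(1)$ on $\R^p$, and with high probability equality holds on the ball $\|s\|<n^{-1/3}$. By Theorem \ref{thm1}, this ball contains the unique maximizer of $Q$ with high probability. That point is then also the unique maximizer of $Q^{\log}$. \qed

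\subsection{Proof of Theorem \ref{thm3}}
By \eqref{quad} and \eqref{lin},
\[
\widehat\beta_o-\beta_0=\tau+(\Sigma+o_p(1))^{-1}\big[\nabla Q(0)-(\Sigma+o_p(1))\tau\big]
=n^{-1/2}\big(\Sigma^{-1}Z_n+o_p(1)\big).
\]
Under \eqref{lb}, the preceding proof shows that $Q^{\log}-Q$ is constant near $\tau$ with high probability, so the two Newton--Raphson steps agree. \qed

\appendixpart{B}{Lemmas used in the proofs of theorems}

\begin{lem}\label{lem:loc}
There is $c\in(0,1/2)$ such that, with high probability, $Q(s)<Q(0)$ for all $\|s\|>n^{-c}$.
\end{lem}
\begin{proof}
Let $M(s,t)\eq\int\ell(f_t)f_s$. We have $\|(\ell\circ f_t)'\|_1\le Cb^{-1}\|f'\|_1$, so Lemma \ref{lem:kde} followed by Lemma \ref{lem:half} gives
\[
L(s,t)\approx\frac1n\sum_{k=1}^n\ell\big(f_t(\varepsilon_k(s))\big)\approx M(s,t).
\]
Also, $|M(s,\tau)-M(s,0)|\le Cb^{-1}\|\tau\|$. Hence $Q(0)-Q(s)\approx G(s)$, where $G(s)\eq M(0,0)-M(s,0)$ for the eMLE and $G(s)\eq M(0,0)-M(s,s)$ for the epMLE. Choose $c\in(0,1/2)$ so small that the error of this approximation is $o_p(n^{-2c})$. It now suffices to find $\kappa>0$, independent of $n$, with
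\begin{equation}\label{gap}
G(s)\ge\kappa\min(\|s\|^2,1)\quad\text{for all }s\in\R^p.
\end{equation}

For the eMLE, put $\Phi(v)=\int_0^v\ell$ and $g=f$. For the epMLE, put $\Phi(v)=v\ell(v)$ and $g=f_s$. In both cases $\Phi''\ge\ell'\ge0$. Consider the Bregman divergence
\[
D(v,\widetilde v)\eq\Phi(v)-\Phi(\widetilde v)-\Phi'(\widetilde v)(v-\widetilde v)=\int_{\widetilde v}^v(v-r)\Phi''(r)\dd r.
\]
Translation invariance of Lebesgue measure gives, in both cases,
\[
\E\int D\big(f(z+x^Ts),g(z)\big)\dd z=\int\Phi(f)-\int\Phi(g)-\int\Phi'(g)(f_s-g)=G(s).
\]
The integrals are finite because $\Phi$ vanishes near zero. Let $a\eq\frac12\sup f$. Once $b\le a$, we have $\Phi''\ge1/(2a)$ on $[a,2a]$. Keeping only $r\ge a$ in the integral for $D$ shows that
\[
4aD(v,\widetilde v)\ge\big((v-a)_+-(\widetilde v-a)_+\big)^2\quad\text{for }v,\widetilde v\in[0,2a].
\]
Let $F\eq(f-a)_+$, and let $\xi$ be the difference of two independent copies of $x$. The last two displays and the triangle inequality give
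\[
16a\,G(s)\ge4\,\E\|F(\cdot+x^Ts)-(g-a)_+\|_2^2\ge\E\|F(\cdot+\xi^Ts)-F\|_2^2.
\]
The function $F$ is nonzero, Lipschitz and compactly supported. The ratio $\|F(\cdot+v)-F\|_2^2/\min(v^2,1)$ is therefore continuous and positive for $v\ne0$, with the positive limits $\|F'\|_2^2$ at zero and $2\|F\|_2^2$ at infinity. So it is bounded away from zero. Finally,
\[
\E\min\big((\xi^Ts)^2,1\big)\ge\min(\|s\|^2,1)\min_{\|e\|=1}\E\min\big((\xi^Te)^2,1\big).
\]
The minimum over the sphere is positive by compactness, since $\E(\xi^Te)^2=2\sigma_u^2$. This proves \eqref{gap}.
\end{proof}

In the next two lemmas, the floor acts through the compactly supported weight $w\eq f\,\ell'(f)=\chi(f/b)$. We have $(\ell\circ f)'=w\psi$ and $w'=(f/b)\chi'(f/b)\psi$. Thus $|w\psi-\psi|$ and $|w'|$ are at most $C|\psi|\mathbf 1\{f<b\}$, and dominated convergence gives
\begin{equation}\label{weight}
\E\big[(w\psi-\psi)^2(\varepsilon)\big]\to0,\qquad \E\big[w'(\varepsilon)^2\big]\to0.
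\end{equation}

\begin{lem}\label{lem:hess}
For every $c>0$, $\nabla^2L(s,t)=\diag(-\Sigma,0)+o_p(1)$ uniformly over $\|s\|,\|t\|\le n^{-c}$.
\end{lem}
\begin{proof}
Let $H_k$ be the Hessian of $(s,t)\mapsto\ell(f_t(\varepsilon_k(s)))$ at the origin. By the chain rule, each second derivative of $\ell(\widehat f_t(\varepsilon_k(s)))$ is a fixed polynomial in $x_k$ and in the values at $\varepsilon_k(s)$ of $\ell'(\widehat f_t)$, $\ell''(\widehat f_t)$ and the first and second partial derivatives of $\widehat f_t(z)$. Its degree in $x_k$ is at most two. By Lemma \ref{lem:kde}, on the event $\delta_n\le1$ it differs from the corresponding entry of $H_k$ by at most
\[
Cb^{-3}(\delta_n+n^{-c})(1+\|x_k\|)^3.
\]
Averaging over $k$ gives $\nabla^2L(s,t)\approx n^{-1}\sum_kH_k$ on the stated region. The $H_k$ are $(p-1)$-dependent with $\E\|H_k\|^2\le Cb^{-4}$, so Chebyshev's inequality gives $n^{-1}\sum_kH_k\approx\E H_1$.

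Since $\E x=0$ and $\E xx^T=\sigma_u^2I_p$, at $t=0$ we have $\nabla_tf_t=\nabla_tf_t'=0$ and $\nabla_t^2f_t=\sigma_u^2f''I_p$. Therefore
\[
\E H_1=\sigma_u^2\diag\Big(I_p\int(\ell\circ f)''f,\ \ I_p\int wf''\Big).
\]
After integration by parts, the two integrals equal $-\E[(w\psi^2)(\varepsilon)]$ and $-\E[(w'\psi)(\varepsilon)]$. By \eqref{weight}, they tend to $-J$ and $0$.
\end{proof}

\begin{lem}\label{lem:score}
We have $\sqrt n\,\nabla_sL(0,0)=Z_n+o_p(1)$ and $\sqrt n\,\nabla_tL(0,0)=o_p(1)$.
\end{lem}
\begin{proof}
Let $a_1,\ldots,a_n$ be any functions of the noise. The $i$-th entry of $\sum_ka_kx_k$ is $\sum_ka_ku_{k-i}$, in which no input occurs twice. Hence
\begin{equation}\label{key}
\E\bigg[\Big\|\frac1{\sqrt n}\sum_{k=1}^na_kx_k\Big\|^2\,\bigg|\,\varepsilon_1,\ldots,\varepsilon_n\bigg]=\frac{p\sigma_u^2}{n}\sum_{k=1}^na_k^2.
\end{equation}
By the conditional Chebyshev inequality, $n^{-1/2}\sum_ka_kx_k=o_p(1)$ whenever $n^{-1}\sum_ka_k^2=o_p(1)$.

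Differentiation gives $\nabla_sL(0,0)=-n^{-1}\sum_kA(\varepsilon_k)x_k$ and $\nabla_tL(0,0)=n^{-1}\sum_kB(\varepsilon_k)x_k$, where
\[
A(z)\eq\ell'(\widehat f_0(z))\widehat f_0'(z),\qquad
B(z)\eq\frac1n\sum_{j=1}^n\ell'(\widehat f_0(\varepsilon_j))K_h'(\varepsilon_j-z).
\]
Both functions depend on the noise alone. Lemma \ref{lem:kde} gives $A\approx\ell'(f)f'=w\psi$. With $\widehat w\eq f\,\ell'(\widehat f_0)$, it also gives $\widehat w'\approx w'$.

For $B$, apply Lemma \ref{lem:half} to $\phi(v)=\ell'(\widehat f_0(v))K_h'(v-z)$, which has $\|\phi'\|_1\le Cb^{-2}h^{-2}$ when $\delta_n\le1$. Integrating by parts, we obtain
\[
B(z)\approx\int\widehat w(v)K_h'(v-z)\dd v=-\int\widehat w'(v)K_h(v-z)\dd v\approx-w'(z).
\]
The last step uses $\widehat w'\approx w'$ and $|w''|\le Cb^{-2}$, so that smoothing changes $w'$ by at most $Cb^{-2}h$.

By \eqref{weight} and Markov's inequality, both $a_k=A(\varepsilon_k)-\psi(\varepsilon_k)$ and $a_k=B(\varepsilon_k)$ satisfy $n^{-1}\sum_ka_k^2=o_p(1)$. The two assertions now follow from \eqref{key}.
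\end{proof}

\appendixpart{C}{Uniform convergence}

\begin{lem}\label{lem:half}
There are random variables $\Delta_n=O_p(\sqrt{(\log n)/n})$ such that
\[
\bigg|\frac1n\sum_{k=1}^nm(x_k)\phi(\varepsilon_k(s))-\int m(x)\phi(\varepsilon-x^Ts)\dd P\bigg|\le\Delta_n\|\phi'\|_1
\]
simultaneously for all $s\in\R^p$, all monomials $m(x)\in\{1,\,x^{(i)},\,x^{(i)}x^{(j)}\}$ in the entries of $x$, and all continuously differentiable $\phi$ with $\phi(-\infty)=0$ and $\|\phi'\|_1<\infty$. In particular, $\phi$ may depend on the data.
\end{lem}
\begin{proof}
Define $\Delta_n$ as the supremum of the left-hand side over $m$, $s$ and the step functions $\phi=\mathbf 1_{(z,\infty)}$. The inequality follows from $\phi(v)=\int\phi'(z)\mathbf 1\{v>z\}\dd z$ and Fubini's theorem.

The sets $\{(\varepsilon,x):\varepsilon-x^Ts>z\}$ are open half-spaces of $\R^{p+1}$. Rational $(s,z)$ suffice in the supremum, since the other indicators are pointwise limits of these. Split the indices $k$ into their $p$ residue classes modulo $p$. Within each class the pairs $(\varepsilon_k,x_k)$ are i.i.d., so we may symmetrize by Lemma \ref{lem:vc}(i). Given the data, parts (ii) and (iii) of that lemma bound the expected supremum of the symmetrized sum by
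\[
\Big(2\log\big(2(n+1)^{p+2}\big)\sum_{k=1}^nm(x_k)^2\Big)^{1/2}.
\]
Since $\E m(x)^2<\infty$, this has mean $O(\sqrt{n\log n})$. Summing over the finitely many classes and monomials and dividing by $n$ gives $\E\Delta_n=O(\sqrt{(\log n)/n})$.
\end{proof}

\begin{lem}\label{lem:kde}
Let $\partial$ range over the partial derivatives in $(z,t)$ of orders $0$, $1$ and $2$. Each $\partial f_t(z)$ is bounded and Lipschitz on $\R\times\R^p$, and
\[
\delta_n\eq\max_{\partial}\sup_{z,t}\big|\partial\widehat f_t(z)-\partial f_t(z)\big|\le C(h^{-3}\Delta_n+h).
\]
Since $0<\alpha<1/6$, the sequence $\delta_n$ is negligible.
\end{lem}
\begin{proof}
If $\partial$ has order $r$, there is a monomial $m$ of degree at most $r$ such that
\[
\partial f_t(z)=\E\big[m(x)f^{(r)}(z+x^Tt)\big],\qquad
\partial\widehat f_t(z)=\frac1n\sum_{j=1}^nm(x_j)K_h^{(r)}\big(z-\varepsilon_j(t)\big).
\]
The first assertion follows because $f^{(r)}$ is bounded and Lipschitz and $\E\|x\|^3<\infty$. By Lemma \ref{lem:half}, $\partial\widehat f_t(z)$ is within $\Delta_nh^{-r-1}\|K^{(r+1)}\|_1$ of its mean. Integration by parts shows that this mean is $\E[m(x)(K_h*f^{(r)})(z+x^Tt)]$. Finally, $|K_h*f^{(r)}-f^{(r)}|\le Ch\int|vK(v)|\dd v$, because $f^{(r)}$ is Lipschitz and $\int K=1$.
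\end{proof}

\appendixpart{D}{Auxiliary lemmas}

\begin{lem}[{\cite[Lemma 2.3.1]{vaart1996}, \cite[Chapters 2--4]{devroye2001}}]\label{lem:vc}
Let $\eta_1,\ldots,\eta_N$ be independent uniform random signs.
\begin{enumerate}[(i)]
\item If $V_1,\ldots,V_N$ are i.i.d.\ and independent of the signs, and $\mathcal G$ is a countable class of integrable functions, then
\[
\E\sup_{g\in\mathcal G}\Big|\sum_{k=1}^N\big(g(V_k)-\E g(V_k)\big)\Big|\le2\,\E\sup_{g\in\mathcal G}\Big|\sum_{k=1}^N\eta_kg(V_k)\Big|.
\]
\item For a finite set $\mathcal A\subset\R^N$, $\E\max_{a\in\mathcal A}|\sum_k\eta_ka_k|\le\sqrt{2\log(2|\mathcal A|)}\,\max_{a\in\mathcal A}\|a\|$.
\item The open half-spaces of $\R^d$ cut at most $(N+1)^{d+1}$ different subsets out of any $N$ points.
\end{enumerate}
\end{lem}

\begin{lem}[{\cite[Theorem 6.4.2]{brockwell1991} with the Cram\'er--Wold device}]\label{lem:clt}
Let $\{V_k\}$ be a strictly stationary $q$-dependent sequence of centered, square-integrable random vectors, and suppose that $\Gamma\eq\sum_{|j|\le q}\E V_0V_j^T$ is positive definite. Then $n^{-1/2}\sum_{k=1}^nV_k\xrightarrow{d}\mathcal N(0,\Gamma)$.
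\end{lem}

\end{document}
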